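# The Cost of an Unknown Baseline Hazard in the Nonparametric Cox Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Cox model with uncensored survival times and time independent covariates in $[0,1]^d$, $d\ge2$, is studied. The regression function ranges over a ball in the Sobolev space $W_2^s$, $1/2<s\le d/2$, and so need not be bounded. With a known baseline hazard the minimax rate for squared $L_2$ error is $n^{-2s/(2s+d)}$. For independent covariates with a density bounded away from zero and infinity, an unknown baseline is shown to cost a power of $n$ when $s<\max\{d/4,(d+2)/6\}$. It costs at most logarithmic factors when $s\ge s_d$, where $s_2=1/\sqrt2$, $s_3=(\sqrt{73}-1)/8$ and $s_d=(\sqrt5-1)d/4$ for $d\ge4$. For a random design which keeps the covariates a small multiple of $n^{-1/d}$ apart, the minimax rate is found up to logarithms throughout the range, and $s_d$ is the exact threshold.

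*AMS subject classifications.* Primary 62G08, 62N02; Secondary 62C20, 46E35.

*Key words and phrases.* Minimax Rate, Positive Stable Frailty, Ranks, Sobolev Ball, Isoperimetric Inequality.

## 1. Introduction

The proportional hazards model of Cox [2] gives an individual with covariate vector $X$ the failure rate

$$\lambda(t;X)=\lambda_0(t)\exp\{\theta_0(X)\},\qquad t\ge0. \tag{1.1}$$

O'Sullivan [11, 12] estimated $\theta_0$ by penalized partial likelihood, leaving $\lambda_0$ unspecified. For $\theta_0\in W_2^s$ on a $d$-dimensional domain, [11] obtains a squared $L_2$ error of order $n^{-2s/(2s+d)}$, the rate of ordinary regression, provided $s>5d/2$. A remark there suggests that $3d/2$ should be enough. This raises the question of how far $s$ can be lowered, by any method, before the agreement with regression breaks down.

Later work has confirmed the agreement for bounded regression functions. See Huang, Kooperberg, Stone and Truong [8] for spline estimators, and Underwood et al. [17] for kernel penalties. The matching lower bound in [17] is proved with a known constant baseline, so in that setting the baseline has no effect on the rate. A Sobolev ball is uniformly bounded only if $s>d/2$.

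The present paper treats $1/2<s\le d/2$, with time independent covariates and complete follow-up. A rank based estimator is shown to attain $n^{-r}$, up to logarithms, where

$$r=\min\left\{\frac{2s}{2s+d},\ \frac{4s^2}{d^2},\ \frac{4s(2s-1)}{d(2s+d-2)}\right\}. \tag{1.2}$$

For $d\ge4$ this is the regression exponent down to $s\approx0.309\,d$. If the covariates are sampled with a small exclusion radius of order $n^{-1/d}$, the exponent (1.2) cannot be improved. For independent covariates a weaker lower bound is obtained, which still shows a polynomial loss for small $s$. The loss is due entirely to the baseline, because the regression rate holds throughout the range when $\lambda_0$ is known.

The lower bounds combine two known ideas. A positive stable frailty preserves proportional hazards while rescaling the regression function; see Hougaard [7] and Ridder [14]. Consequences for estimation in frailty models are studied by Ishwaran [9], Klaassen and Lenstra [10], and Ridder and Woutersen [15]. Also, a rough regression function can imitate noise, as in Wang, Brown, Cai and Levine [18]. The model (1.1) contains no frailty, but it will be seen that a Sobolev ball has room to imitate one on a small set, across which $\theta_0$ climbs a long way.

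The upper bound rests on the fact that heterogeneity can only make a hazard appear to decrease (Proschan [13]). Each subgroup of the sample thus gives a one-sided bound on the growth of the baseline. The estimator takes the slowest growth compatible with these bounds, in the spirit of Donoho [4].

The assumptions, the estimator and the main theorem are in §2, and the lower bounds are in §3. In §4 the error of the estimator is reduced to the error of an estimated time scale, which is bounded in §5.

## 2. Basic Definitions and the Main Minimax Result

### 2.1. Formulation of the Model

Let $\mathcal X=[0,1]^d$ with $d\ge2$. The $L_2(\mathcal X)$ norm is $\|\cdot\|$, the $W_2^s(\mathcal X)$ norm is $\|\cdot\|_s$, and $|S|$ is the Lebesgue measure of $S$. Standard imbedding and interpolation inequalities are used freely; see Adams and Fournier [1].

**Assumption A. (Measurement Model)**

*(i) A density $h$ on $\mathcal X$ satisfies $0<k_1\le h\le k_2$, and $\beta\in[0,1/(8k_2)]$ is fixed. For $i=1,\dots,n$, given its predecessors, $X_i$ has density proportional to $h$ outside the open balls of volume $\beta/n$ centered at $X_1,\dots,X_{i-1}$, and zero inside them.*

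*(ii) Given the covariates, $T_1,\dots,T_n$ are independent with $P(T_i>t)=\exp\{-\Lambda_0(t)e^{\theta_0(X_i)}\}$. All pairs $(X_i,T_i)$ are observed.*

The case $\beta=0$ is independent sampling, as in [11]. The case $\beta>0$ is the sequential inhibition scheme of Diggle, Besag and Gleaves [3].

**Assumption B. (Parameter Space)**

*(i) For fixed $R>0$ and $1/2<s\le d/2$, $\|\theta_0\|_s\le R$ and $\int\theta_0=0$.*

*(ii) $\Lambda_0$ is a continuous, strictly increasing map of $[0,\infty)$ onto itself.*

Put $Y_i=-\log T_i$ and $H_0(y)=-\log\Lambda_0(e^{-y})$. Then

$$Z_i=H_0(Y_i)=\theta_0(X_i)+\epsilon_i , \tag{2.1}$$

where the $\epsilon_i$ are independent of one another and of the design, with distribution function $F(z)=\exp(-e^{-z})$. A constant added to $\theta_0$ can be absorbed into $H_0$.

**Asymptotic Notation.** The constants $c,C>0$ depend only on $d,s,R,k_1,k_2,\beta$. The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. The relation $f\preceq g$ means $f\le C(\log n)^Cg$. Throughout, $n$ is large and

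$$\alpha=\frac{2s}{d},\qquad \kappa=\min\left\{\alpha,\ \frac{4s-2}{2s+d-2}\right\}.$$

The minimum is the first term when $s\ge1$ and the second when $s\le1$. Thus $0<\kappa\le\alpha\le1$, and (1.2) reads $r=\min\{\alpha/(1+\alpha),\alpha\kappa\}$.

### 2.2. Definition of the Estimator

For $p,q\in[0,1]$ define the Hellinger distance by

$$\mathrm{hel}(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 ,$$

and put $\mathrm{dist}(F_1,F_2)=\sup_y\mathrm{hel}(F_1(y),F_2(y))$. For a nonempty set $E$ of individuals, $\hat F_E$ is the empirical distribution function of $\{Y_i:i\in E\}$. For nondecreasing $H:\mathbb R\to\mathbb R$ let

$$\chi(E,H)=\inf_\nu\ \mathrm{dist}\Big(\hat F_E,\ \int F(H(\cdot)-a)\,\nu(da)\Big),$$

the infimum being over probability measures on $\mathbb R$. This measures how far $E$ is from a mixture of proportional hazards on the time scale $H$.

A *stratification of size* $D$, where $1\le D\le n$, is formed as follows. Choose at most $D$ disjoint dyadic cubes of volume at least $1/n$, and a function $f$ on their union which is a polynomial of degree less than $s$ on each cube. The strata are the nonempty sets $\{i:\lfloor f(X_i)\rfloor=l\}$ with $|l|\le D$.

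Call $H$ *admissible* if, for every $D$ and every stratification of size $D$,

$$\sum_E\#E\ \chi(E,H)^2\le D\log^2n. \tag{2.2}$$

The extent to which $H$ is steeper than $H'$ is measured by

$$\Delta(H,H')=n^{-2}\sum_{i,j}\big(|H(Y_i)-H(Y_j)|-|H'(Y_i)-H'(Y_j)|\big)_+^2 .$$

Let $\hat H$ minimize $\sup_{H'}\Delta(H,H')$ to within $1/n$, both $H$ and $H'$ ranging over the admissible functions. If there are none, put $\hat H=0$. The set of admissible vectors $(H(Y_i))$ depends only on the ranks and the finite system of strata, so the choice can be made measurably.

Finally, partition $\mathcal X$ into dyadic cubes of volume $\delta_1\asymp n^{-1/(1+\alpha)}$. On each cube fit the values $\hat H(Y_i)$ by least squares with a polynomial of degree less than $s$. The estimator $\hat\theta$ is this fit minus its integral.

### 2.3. Main Result

Suprema of probabilities are taken over all $(\theta_0,\Lambda_0)$ satisfying Assumption B.

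**Theorem 2.1. (Minimax Rates)** *Under Assumptions A and B there is a constant $C$ for which the following hold.*

*(i) For every $\beta$ allowed by Assumption A,*
$$\sup P\{\|\hat\theta-\theta_0\|^2>n^{-r}\log^Cn\}\to0 .$$

*(ii) If $\beta>0$, every sequence of estimators $\tilde\theta$ satisfies*
$$\liminf_n\ \sup P\{\|\tilde\theta-\theta_0\|^2\ge n^{-r}\log^{-C}n\}\ge1/3 .$$

*(iii) If $\beta=0$, the bound in (ii) holds with $r$ replaced by $r^*=\frac{2s}{2s+d}\min\{1,2\kappa\}$.*

*(iv) If $\Lambda_0$ is known, the minimax rate in probability is $n^{-2s/(2s+d)}$.*

*Proof:* On the event of Theorem 5.5, $H_0$ is admissible and $\Delta(H_0,H)\preceq n^{-r}$ for every admissible $H$. This bounds $\Delta(H_0,\hat H)$. By the definition of $\hat H$ it also bounds $\Delta(\hat H,H_0)$. Theorem 4.2 now gives (i). With $H_0$ in place of $\hat H$, the same theorem gives the upper bound in (iv). The lower bounds are assembled in §3.3. *Q.E.D.*

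**Corollary 2.2.** *Let $s_2=1/\sqrt2$, $s_3=(\sqrt{73}-1)/8$, and $s_d=(\sqrt5-1)d/4$ for $d\ge4$. Under Assumptions A and B, the regression rate is attainable up to logarithms if $s\ge s_d$. It is missed by a power of $n$ if $\beta>0$ and $s<s_d$, or if $\beta=0$ and $s<\max\{d/4,(d+2)/6\}$.*

*Proof:* The equality $r=2s/(2s+d)$ holds exactly when $\alpha^2+\alpha\ge1$ and $8s^2+2(d-2)s\ge d^2$, that is, when $s\ge s_d$. The last condition in the corollary is equivalent to $\kappa<1/2$. *Q.E.D.*

**Remarks.**

(i) For $W_2^1$ in eight dimensions the exponent is $1/5$ with a known baseline. With an unknown baseline it is $1/16$ if $\beta>0$, and lies between $1/16$ and $1/10$ if $\beta=0$. The exact exponent for $\beta=0$ and $s<s_d$ is not determined here.

(ii) The lower bounds apply to penalized partial likelihood with any penalty and any tuning. No upper bound is claimed for that method. The estimator of §2.2 serves to establish the rate and is not offered as a practical algorithm.

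(iii) In [11] follow-up stops at a fixed time. For $s<d/2$ this would hide the effect studied here. A well of depth $\log^2n$, with radius a suitable negative power of $\log n$, fits in the ball and with high probability produces no failures. Its floor cannot then be estimated even if the baseline is known.

(iv) Sobolev balls are nested, up to their radii, and $r^*\to0$ as $s\downarrow1/2$. Hence no polynomial rate is possible for $s\le1/2$ when the baseline is unknown.

## 3. Lower Bounds from Frailty Fields

### 3.1. A Smooth Frailty Field

Let $N$ be standard normal and $\xi=-\log(2N^2)$. Then $e^\xi$ is positive stable, with $\mathrm E\exp(-te^\xi)=e^{-\sqrt t}$. Also $P(|\xi|>y)\lesssim e^{-y/2}$, and $e^{-\xi}$ has moments of all orders. For $j=0,1$ put

$$U_j(a,\xi)=\log(e^a+e^{2a+j+\xi}),\qquad g_j(z)=-\log(e^{-z}+e^{(j-z)/2}).$$

Each $g_j$ is an increasing bijection of $\mathbb R$.

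**Lemma 3.1.** *If $\epsilon\sim F$ is independent of $\xi$, then for every real $a$ the variable $g_j(U_j(a,\xi)+\epsilon)$ has the law of $a+\epsilon$.*

*Proof:* 
$$P(U_j+\epsilon\le z)=\mathrm E\exp(-e^{a-z}-e^{2a+j-z}e^\xi)=\exp\{-e^a(e^{-z}+e^{(j-z)/2})\}=F(g_j(z)-a).$$ 
*Q.E.D.*

**Lemma 3.2.** *For $0<\rho<1$ there is a smooth random field $\xi(x)$, with the above marginal law, whose values at points at least $\rho$ apart are jointly independent. For every multi-index $\nu$ and $p\ge1$, $\mathrm E|D^\nu\xi(x)|^p\le C_{\nu,p}\,\rho^{-p|\nu|}$.*

*Proof:* Take rescaled lattice translates $f_k$ of a smooth bump, with $\sum f_k^2=1$ and supports of diameter $\rho/2$. Let $W=\sum N_kf_k$, with $N_k$ independent standard normals. This field has standard normal marginals, the stated independence and the stated moment bounds.

Put $m(w)=\Phi^{-1}((1+\Phi(w))/2)$, so that $m(N)$ has the law of $|N|$. Let $\xi=-\log(2m(W)^2)$. It suffices to show that all derivatives of $\log m$ grow at most polynomially.

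With $\omega=m'/m$ one has $m'=m\omega$ and $\omega'=\omega(m^2\omega-w-\omega)$. These derivatives are therefore polynomials in $w,m,\omega$. For $w\le0$, $m\asymp\Phi(w)$ and $\omega\asymp\Phi'(w)/\Phi(w)\lesssim1+|w|$. For $w\ge0$, $m'$ is the ratio of the normal hazard rates at $w$ and at $m(w)\ge w$, so $m'\le1$. Hence $m+\omega\lesssim1+|w|$ everywhere. *Q.E.D.*

### 3.2. The Peak and the Staircase

**Theorem 3.3.** *Let $s<d/2$, and let $\rho$ be a constant times a negative power of $n$. There is a set $\Omega$ with $|\Omega|=o(\rho^{2s})$ which has the following property. If, with probability tending to one, the design points in $\Omega$ are at least $\rho$ apart, then for some $C$ every estimator satisfies*

$$\sup P\{\|\tilde\theta-\theta_0\|^2\ge\rho^{2s\kappa}\log^{-C}n\}\ge1/2-o(1).$$

*Proof:* Put $b=\log^2n$, and call a quantity *negligible* if it is smaller than every power of $1/n$. Radii are measured from the center of $\mathcal X$. Given a small $\tau$, let $\Gamma(\theta)$ be the average of $\theta$ within radius $\tau$, minus its average outside radius $4\tau$. This functional annihilates constants, and $\Gamma(\theta)^2\lesssim\tau^{-d}\|\theta\|^2$.

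Numbers $\tau,L$ with $\rho^{2s\kappa}\preceq L^2\tau^d$ will be chosen, together with two models $Y=G_j(\theta^j(X)+\epsilon)$, $j=0,1$. The $G_j$ are nonrandom increasing bijections of $\mathbb R$. The value $\theta^j(x)$ depends only on $x$ and $\xi(x)$, and is nonrandom for $x\notin\Omega$. The models will satisfy:

(a) After subtraction of a constant, $\mathrm E\|\theta^j\|_s^2\to0$.

(b) Uniformly in $x$, the laws of $G_j(\theta^j(x)+\epsilon)$, $j=0,1$, are at negligible total variation distance.

(c) $\Gamma(\theta^0)$ is nonrandom, and $\Gamma(\theta^1)\ge\Gamma(\theta^0)+L/2$ with probability tending to one.

These properties suffice. By (a), after centering, both models satisfy Assumption B with probability tending to one. Given a design whose points in $\Omega$ are $\rho$ apart, the $Y_i$ are independent once the field is integrated out. By (b), the two laws of the whole sample are therefore at total variation distance $o(1)$.

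The test which compares $\Gamma(\tilde\theta)$ with $\Gamma(\theta^0)+L/4$ must then err with probability at least $1/2-o(1)$ under one of the models. On the event in (c), an error implies $\|\tilde\theta-\theta_0\|^2\gtrsim L^2\tau^d$.

*Case 1: $s\ge1$ (a peak).* Here $\kappa=2s/d$. Put $\tau=\rho^\kappa b^{-3}$ and $L=\tau^{s-d/2}/b$, so that $\tau\ge\rho$ and $L\ge b$. For $k=1,2,3$ let $\psi_k$ be a smooth cutoff on the scale $\tau$, with values in $[0,1]$, equal to one within radius $k\tau$ and zero outside radius $(k+1)\tau$. With $\sigma(y)=\log(1+e^y)$, define

$$a'=-b+2b\psi_2,\qquad a=a'+L\psi_1,\qquad \theta^0=a,\qquad\theta^1=a+\psi_3\,\sigma(a+\xi).$$

Let $G_0$ be the identity and $G_1=g_0$. Let $\Omega$ be the ball of radius $4\tau$, so that $|\Omega|\lesssim b^{-3d}\rho^{2s}$.

Where $\psi_3=1$ one has $\theta^1=U_0(a,\xi)$, and the two laws in (b) coincide by Lemma 3.1. Elsewhere $a=-b$, and $\theta^1$ differs from $U_0(a,\xi)$ by at most $e^{\xi-b}$. This is negligible outside an event of negligible probability, so (b) holds. Within radius $\tau$, $\theta^1-\theta^0\ge L+b+\xi$, which gives (c).

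For (a), use $\sigma(y)=y+\sigma(-y)$ to write

$$\theta^1+b=(2b\psi_2+2L\psi_1)+\psi_3\sigma(a'+\xi)+\{\sigma(-a-\xi)-\sigma(-a'-\xi)\}.$$

The first term, like $\theta^0+b$, has squared norm $\lesssim L^2\tau^{d-2s}=b^{-2}$.

The derivatives of $\sigma$ are bounded. By Lemma 3.2, the derivatives of order $k$ of the second term, $0\le k\le d$, have second moments $\lesssim b^{2d}\rho^{-2k}$. Interpolation between $k=0$ and $k=d$ bounds its expected squared norm by $Cb^{2d}\tau^d\rho^{-2s}=Cb^{-d}$.

The third term is supported where $a\ge a'=b$. Since $|\sigma^{(k)}(y)|\lesssim e^y$ for $0\le k\le d$, its expected squared norm is negligible. This proves (a).

*Case 2: $s<1$ (a staircase).* Put $\tau=\rho^\kappa$ and $L=\lfloor\tau^{s-d/2}b^{-3}\rfloor$. The value of $\kappa$ gives $\tau^{s-1+d/2}=\rho^{2s-1}$ and $\kappa(1-s+d/2)\le1$. Hence

$$L\tau^{d-1}\rho\le b^{-3}\rho^{2s},\qquad L^2\tau^{d-2s}\le b^{-6},\qquad \tau/L>\rho. \tag{3.1}$$

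Let $\Omega$ be the union of the $L$ disjoint shells of width $\rho$ with inner radii $\tau(1+k/L)$, $0\le k<L$. By (3.1), $|\Omega|\lesssim b^{-3}\rho^{2s}$.

Let $a_k(x)$ equal $5b$ on the ball enclosed by the $k$th shell, equal $-5b$ beyond the shell, and be linear in the radius across it. Let $\psi$ be the trapezoidal function equal to one on $[-b,b]$ and zero off $[-2b,2b]$. With $U_j^\pm=U_j(\pm5b,0)$ and $J_j=U_j^+-U_j^-$, define

$$\theta^j=U_j^-+\sum_k\{U_j(a_k,\psi(a_k)\xi)-U_j^-\}.$$

Then $\Gamma(\theta^j)=LJ_j$, and $J_1-J_0-1$ is negligible. This gives (c).

For (b), let $g=g_1^{-1}\circ g_0$. From the formulas for $g_j$,

$$|g(z)-z-1_{\{z>0\}}|+|g'(z)-1|\lesssim e^{-|z|/2}.$$

Let $G_1$ be the identity. Let $G_0=g$ on $[-4b,4b]$, and continue it linearly on each side so that $G_0(U_0^\pm)=U_1^\pm$. Extend it to $\mathbb R$ by $G_0(z+J_0)=G_0(z)+J_1$. Then

$$G_0(z)-z-1_{\{z>0\}}\ \text{ and }\ G_0'(z)-1\ \text{ are negligible for } U_0^--b\le z\le U_0^++b,\ |z|\ge b/4. \tag{3.2}$$

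At any $x$, $\theta^j(x)=kJ_j+U_j(a,\psi(a)\xi)$, where the integer $k$ and $a\in[-5b,5b]$ do not depend on $j$. By the extension rule one may take $k=0$. Outside an event of negligible probability, $|\xi|$ and $|\epsilon|$ are at most $b/2$.

If $|a|\le b$, then $\theta^0+\epsilon\in[-4b,4b]$, where $G_0=g$, and Lemma 3.1 gives (b). If $|a|>b$, condition on $\xi$. Now $\theta^1-\theta^0-1_{\{a>0\}}$ is negligible. By (3.2), the map $\phi(e)=G_0(\theta^0+e)-\theta^1$ and its derivative differ negligibly from $e$ and $1$ on $[-b/2,b/2]$. The total variation distance between $\phi(\epsilon)$ and $\epsilon$ equals $\int\{F'-(F'\circ\phi)\phi'\}_+$, and is therefore negligible. This proves (b).

For (a), let $\bar\theta^j$ be the staircase obtained by setting $\xi=0$. Its increment under a translation of length $t$ has

$$\text{supremum}\lesssim b\{\min(t/\rho,1)+L\min(t/\tau,1)\},\qquad L_1\text{ norm}\lesssim bL\tau^{d-1}\min(t,\tau).$$

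The product bounds the squared $L_2$ norm of the increment. Integration against $t^{-1-2s}dt$, with $1/2<s<1$, gives

$$\|\bar\theta^j-U_j^-\|_s^2\lesssim b^2(L\tau^{d-1}\rho^{1-2s}+L^2\tau^{d-2s})\lesssim1/b .$$

The difference $\theta^j-\bar\theta^j$ is Lipschitz and supported in $\Omega$. It is bounded by $|\xi|$, and its gradient by $C\{(b+|\xi|)/\rho+|\nabla\xi|\}$. By interpolation its expected squared norm is $\lesssim b^2|\Omega|\rho^{-2s}\lesssim1/b$. *Q.E.D.*

### 3.3. The Lower Bounds in Theorem 2.1

Fix $\Lambda_0$. Then (2.1) is a regression model whose design law does not involve $\theta_0$. The Kullback–Leibler divergence between two shifts of $F$ at distance $t\le1$ is $\lesssim t^2$. The usual argument with disjoint mean zero bumps (Tsybakov [16], Theorem 2.5 and §2.6) shows that, for some $\theta_0$, the squared error exceeds $cn^{-2s/(2s+d)}$ with probability at least $1/3$. This is the lower bound in (iv). It also settles (ii) and (iii) when $s=d/2$.

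Now let $s<d/2$. If $\beta>0$, apply Theorem 3.3 with $\rho\asymp n^{-1/d}$ equal to the exclusion radius. Then $\rho^{2s\kappa}\asymp n^{-\alpha\kappa}$.

If $\beta=0$, take $\rho=n^{-2/(2s+d)}$. The expected number of pairs in $\Omega$ closer than $\rho$ is $\lesssim n^2|\Omega|\rho^d=o(1)$, and $\rho^{2s\kappa}=n^{-4s\kappa/(2s+d)}$.

In each case, the larger of this bound and the regression bound gives the assertion.

## 4. Rates of Convergence for the Least Squares Step

Let $N(S)$ be the number of design points in $S$.

**Lemma 4.1.** *For $f\ge0$, $\mathrm E\sum f(X_i)\le2k_2n\int f$. For every Borel set $S\subseteq\mathcal X$, with probability at least $1-3e^{-cn|S|}$,*
$$k_1n|S|/4\le N(S)\le4k_2n|S| .$$

*Proof:* The conditional density of $X_i$ is at most $k_2/(1-k_2\beta)\le2k_2$. This gives the first claim. It also gives the upper bound on $N(S)$, by Chernoff's inequality for adapted variables in $[0,1]$.

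If $\beta>0$, let $\zeta_i$ be the fraction of the ball about $X_i$ which lies in $S$. Its conditional mean is at most $2k_2|S|$. Hence $\sum\zeta_i\le4k_2n|S|$, except with probability $e^{-cn|S|}$. In that case the balls cover at most $4k_2\beta|S|\le|S|/2$ of $S$.

For any $\beta$, as long as at most half of $S$ is covered, the next point falls in $S$ with conditional probability at least $k_1|S|/2$. Another application of Chernoff's inequality gives the lower bound. *Q.E.D.*

For a dyadic volume $\delta=2^{-jd}$, let $P_\delta$ be the $L_2$ projection of $\theta_0$ on the functions which are polynomials of degree less than $s$ on each dyadic cube of that volume. Put

$$\varrho_\delta=|\theta_0-P_\delta|\quad(s<1),\qquad \varrho_\delta=|\theta_0-P_\delta|+\delta^{1/d}|\nabla(\theta_0-P_\delta)|\quad(s\ge1),$$

with gradients taken inside cubes. The Bramble–Hilbert lemma (Dupont and Scott [5], which includes fractional $s$) gives

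$$\int\varrho_\delta^2\lesssim\delta^\alpha. \tag{4.1}$$

**Theorem 4.2.** *Uniformly under Assumption B, with probability tending to one,*

$$\|\hat\theta-\theta_0\|^2\lesssim\Delta(\hat H,H_0)+\Delta(H_0,\hat H)+O_p(n^{-2s/(2s+d)}).$$

*Proof:* Let $\eta_i=\hat H(Y_i)-Z_i$. Since $\hat H$ and $H_0$ are nondecreasing,

$$\Delta(\hat H,H_0)+\Delta(H_0,\hat H)=\frac2n\sum(\eta_i-\bar\eta)^2.$$

Up to a constant, $\hat H(Y_i)-P_{\delta_1}(X_i)$ is the sum of $\eta_i-\bar\eta$, $(\theta_0-P_{\delta_1})(X_i)$ and $\epsilon_i-\mathrm E\epsilon_i$. Least squares is a contraction in the empirical norm, which accounts for the first term. By (4.1) the second contributes $O_p(\delta_1^\alpha)$ to the squared empirical error. The projection of the third has expected squared empirical norm $\lesssim1/(n\delta_1)\asymp\delta_1^\alpha$.

It remains to pass to the $L_2$ norm. A polynomial of bounded degree on a cube has at least half its maximum modulus throughout some dyadic subcube of fixed relative volume. By Lemma 4.1, with probability tending to one, all such subcubes contain $\gtrsim n\delta_1$ points. The $L_2$ norm of every piecewise polynomial is then at most a constant times its empirical norm. Now apply (4.1) again, and note that centering does not increase the $L_2$ error. *Q.E.D.*

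## 5. Accuracy of the Estimated Time Scale

It must be shown that no admissible $H$ is much flatter than $H_0$. A nearly homogeneous stratum prevents flattening near its own risk level. An isoperimetric argument supplies enough individuals at most levels. Levels which are thinly populated are treated with smaller cubes, since few cubes are needed to reach them.

### 5.1. Additional Notation and the Main Theorem

Admissibility and $\Delta$ are unaffected by an increasing change of the $y$ scale, or by adding constants. It may therefore be assumed that $H_0$ is the identity and that $\theta_0$, now written $\theta$, has Lebesgue median zero instead of mean zero. Still $\|\theta\|_s\lesssim1$. Write $\theta_i=\theta(X_i)$.

Sobolev's imbedding bounds $\theta$ in $L_{2/(1-\alpha)}$ if $\alpha<1$. Trudinger's inequality bounds $\int e^{|\theta|}$ if $\alpha=1$. In both cases,

$$|\{|\theta|\ge y\}|\ge v\ge n^{-3}\quad\text{implies}\quad y\lesssim v^{(\alpha-1)/2}\log n. \tag{5.1}$$

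Put

$$u=n^{-\alpha},\qquad A=u^{(\alpha-1)/2}\log^2n,\qquad v_l=|\{\theta\ge l\}| .$$

For $v=2^{-j}\le1/2$, let $\mathcal L_v$ be the set of integers $l\ge0$ with $v/2<v_{l+1}\le v$. If $v\ge u$, then (5.1) shows that $l+1\le A$ for all $l\in\mathcal L_v$. A dyadic cube of volume $\delta$ is *flat* if $\delta^{1/d}|\nabla P_\delta|\le1$ throughout it.

The *deficit* of a nondecreasing $H$ on a compact interval $I$ is

$$\mathcal D(I)=\sup\{(z'-z)-(H(z')-H(z)):\ z\le z',\ z,z'\in I\}.$$

It lies in $[0,|I|]$ and is subadditive over finite covers by compact intervals. For a set $E$ of individuals with an assigned level $a_E$, put

$$e_E=\chi(E,H)+\mathrm{dist}(\hat F_E,F(\cdot-a_E)),\qquad \bar F_E=\frac1{\#E}\sum_{i\in E}F(\cdot-\theta_i).$$

Let $\pi=\min(F,1-F)$. Finally, let $k_i$ be $\theta_i$ rounded toward zero. Let $w_i$ equal $|\{\theta\ge k_i\}|$, $|\{\theta\le k_i\}|$ or $1$, according as $k_i$ is positive, negative or zero.

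**Lemma 5.1. (A Single Stratum)** *For every nondecreasing $H$, every $E$ and $a_E$, and every compact interval $I$,*

$$\mathcal D(I)\lesssim(1+|I|)\min\Big\{1,\ e_E\max_{z\in I}\pi(z-a_E)^{-1/2}\Big\}.$$

**Lemma 5.2. (Level Sets)** *For $v\ge u$, the set $\mathcal L_v$ splits into $O(\log n)$ classes. For each class $\mathcal K$, with $L=\#\mathcal K$, there are numbers $p>0$ and $0<V\le1$, and sets $S_l\subseteq\{l\le\theta<l+1\}$ with $|S_l|\ge p$ for $l\in\mathcal K$, such that:*

*(a) $Lp\lesssim V$ and $vL/p\preceq V^{\kappa-1}$.*

*(b) For each $\delta$ there is a family $\mathcal Q_0$ of at most $CV/\delta$ cubes of volume $\delta$ such that every $x\in\bigcup S_l$ with $\varrho_\delta(x)\le1$ lies in a flat cube or in a member of $\mathcal Q_0$.*

The same lemma applies to $-\theta$.

**Lemma 5.3. (Sampling Bounds)** *There is an event $\mathcal G$, with probability tending to one uniformly, on which:*

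*(a) $\sum_E\#E\ \mathrm{dist}(\hat F_E,\bar F_E)^2\le D\log^2n$ for every $D$ and every stratification of size $D$.*

*(b) $\sum_i\varrho_\delta(X_i)^2\le n\delta^\alpha\log^2n$ for every dyadic volume $\delta\ge1/n$.*

*(c) $N(S)\asymp n|S|$ whenever $n|S|\ge\log^2n$ and $S$ is a dyadic cube or one of the sets $S_l$ for $\pm\theta$.*

*(d) $\max|\epsilon_i|\le2\log n$, $\ \#\{i:|\theta_i|\ge A\}\le nu\log n$, and $\sum1/w_i\le n\log^2n$.*

**Lemma 5.4. (Homogeneous Strata)** *Let $n^{-1}\log^2n\le\delta\lesssim\delta_1$. Then $A\preceq n\delta^\alpha$. On $\mathcal G$, let $\mathcal Q$ be any family of dyadic cubes of volume $\delta$ with $\#\mathcal Q\preceq n\delta^\alpha$. There are disjoint sets $E$, with levels $a_E$, such that:*

*(a) Every $i$ with $X_i\in\bigcup\mathcal Q$ and $|P_\delta(X_i)|\le2A$ belongs to a set $E$ with $|P_\delta(X_i)-a_E|\le1$.*

*(b) $\sum_E\#E\ e_E^2\preceq n\delta^\alpha$ for every admissible $H$.*

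These lemmas yield the result needed in §2.

**Theorem 5.5.** *On $\mathcal G$, $H_0$ is admissible and $\Delta(H_0,H)\preceq n^{-r}$ for every admissible $H$.*

*Proof:* Since $\bar F_E$ is a mixture of shifts of $F$, Lemma 5.3(a) shows that $H_0$ is admissible.

Fix an admissible $H$. Let $I_i$ be the interval between $0$ and $k_i$, and $I_i'$ the interval between $k_i$ and $Z_i$. The interval between $Z_i$ and $Z_j$ is covered by $I_i,I_i',I_j,I_j'$. Hence

$$\Delta(H_0,H)\lesssim\frac1n\sum_i\mathcal D(I_i)^2+\frac1n\sum_i\mathcal D(I_i')^2. \tag{5.2}$$

*The first sum.* It will be shown that for dyadic $v\ge n^{-2}$,

$$v\Big\{\sum_{l\in\mathcal L_v}\mathcal D([l,l+1])\Big\}^2\preceq n^{-r}. \tag{5.3}$$

If $v<u$, then (5.1) gives $v(\#\mathcal L_v)^2\preceq v^\alpha\le u^\kappa\le n^{-r}$, which is enough.

If $v\ge u$, it suffices to treat one class $\mathcal K$ from Lemma 5.2. Let $\Sigma$ be the sum of its deficits. When $Lp\le u\log^5n$, Lemma 5.2(a) gives

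$$v\Sigma^2\le(vL/p)\,Lp\preceq V^{\kappa-1}\min(V,u)\le u^\kappa\le n^{-r}.$$

Suppose then that $Lp>u\log^5n$. Choose $\delta\asymp(V/n)^{1/(1+\alpha)}$, so that $V/\delta\asymp n\delta^\alpha$. Since $V\gtrsim Lp$ and $L\le A$,

$$n\delta\asymp(V/u)^{1/(1+\alpha)}\gtrsim\log^{5/2}n,\qquad np\ge nu^{(3-\alpha)/2}\log^3n\ge\log^3n .$$

Thus Lemma 5.3(c) applies to the cubes of volume $\delta$ and to the $S_l$.

Call a design point *regular* if $\varrho_\delta\le1$ there. Call $l$ *good* if at least half the design points in $S_l$ are regular. Every other level accounts for $\gtrsim np$ irregular points. By Lemma 5.3(b), the number of such levels is $\preceq\delta^\alpha/p$.

For each good $l$, consider the flat cubes which contain a regular point of $S_l$. Select $\lceil p/\delta\rceil$ of them, or all of them if there are fewer. Let $\mathcal Q$ consist of the selected cubes together with $\mathcal Q_0$. Then $\#\mathcal Q\lesssim V/\delta+L\preceq n\delta^\alpha$.

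For each good $l$, these cubes contain $\gtrsim np$ design points with $|P_\delta(X_i)-l|\le2+\sqrt d$. Indeed, if $\lceil p/\delta\rceil$ flat cubes were selected, all their points qualify. Otherwise, by Lemma 5.2(b), all regular points of $S_l$ qualify.

Apply Lemma 5.4. For good $l$, the strata with $|a_E-l|\le3+\sqrt d$ have total size $\gtrsim np$. By Lemma 5.1, each of them gives $\mathcal D([l,l+1])\lesssim e_E$. A stratum serves a bounded number of levels, so

$$np\sum_{l\text{ good}}\mathcal D([l,l+1])^2\lesssim\sum_E\#E\ e_E^2\preceq n\delta^\alpha .$$

The remaining levels have deficit at most one. Hence $\sum_{l\in\mathcal K}\mathcal D([l,l+1])^2\preceq\delta^\alpha/p$. By the Cauchy–Schwarz inequality and Lemma 5.2(a),

$$v\Sigma^2\preceq\frac{vL}{p}\,\delta^\alpha\preceq V^{\kappa-1}(V/n)^{\alpha/(1+\alpha)} .$$

The right side is monotone in $V\in[u,1]$. Its values at the endpoints are $n^{-\alpha\kappa}$ and $n^{-\alpha/(1+\alpha)}$. This proves (5.3).

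By Lemma 5.3(d), every $w_i\ge n^{-2}$. If $k_i>0$, each level $0\le l<k_i$ belongs to some $\mathcal L_v$ with $v\ge w_i$. Summing the bounds from (5.3) gives $\mathcal D(I_i)^2\preceq n^{-r}/w_i$. For $k_i<0$ the same argument applies, using the level sets of $-\theta$ and the intervals $[-l-1,-l]$. Lemma 5.3(d) now shows that the first term of (5.2) is $\preceq n^{-r}$.

*The second sum.* Every $I_i'$ has length $\lesssim\log n$. The number of indices with $|\theta_i|\ge A$ or $\varrho_{\delta_1}(X_i)>1$ is $\preceq n(u+\delta_1^\alpha)$, so their contribution is $\preceq n^{-r}$.

Apply Lemma 5.4 to all the cubes of volume $\delta_1$. Each remaining index lies in a stratum $E$ with $|k_i-a_E|\le3$. Since $\pi$ is unimodal, Lemma 5.1 gives

$$\mathcal D(I_i')^2\preceq\min\{1,\ e_E^2/\pi(Z_i-a_E)\}.$$

By the definition of dist, the fraction of $i\in E$ with $\pi(Z_i-a_E)\le t$ is at most $2(\sqrt t+e_E)^2$. Also $e_E\gtrsim1/n$, because $\hat F_E$ has a jump of size at least $1/n$. Splitting at the values $t=2^je_E^2$, $j\ge0$, shows that the sum of the displayed bounds over $i\in E$ is $\preceq\#E\ e_E^2$. By Lemma 5.4(b), the remaining indices contribute $\preceq\delta_1^\alpha\lesssim n^{-r}$ to (5.2). *Q.E.D.*

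### 5.2. Proofs of Lemmas 5.1 to 5.4

**Proof of Lemma 5.1.** Let $M(z)=\int F(z-a)\nu(da)$. For $t\ge0$, $F(z-t)=F(z)^{e^t}$, so Jensen's inequality gives $M(z-t)\ge M(z)^{e^t}$. Therefore $F^{-1}\circ M$ is nondecreasing and Lipschitz with constant one.

Choose $\nu$ with $\mathrm{dist}(M\circ H,F(\cdot-a_E))\le2e_E$, and put $t=e_E\max_{z\in I}\pi(z-a_E)^{-1/2}$. If $t$ exceeds a small constant, use $\mathcal D(I)\le|I|$. Otherwise, for $z\in I$,

$$|M(H(z))-F(z-a_E)|\lesssim t\,\pi(z-a_E).$$

Since $(F^{-1})'(p)\le1/\{p(1-p)\}$, it follows that $|F^{-1}(M(H(z)))-(z-a_E)|\lesssim t$ on $I$. The Lipschitz property now gives $H(z')-H(z)\ge z'-z-Ct$ for $z\le z'$ in $I$. *Q.E.D.*

**Proof of Lemma 5.2.** The Sobolev–Poincaré inequality on the cube bounds $\inf_c\|f-c\|_{L_{d/(d-1)}}$ by a constant times the total variation of $f$. In particular,

$$|\{f\le1/3\}|\gtrsim v\ \text{ and }\ |\{f\ge2/3\}|\gtrsim v\quad\text{imply}\quad\int|\nabla f|\gtrsim v^{1-1/d}. \tag{5.4}$$

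Also, in any class, all the $S_l$ except the lowest are disjoint subsets of a set of measure at most $v$. Hence

$$(L-1)p\le v. \tag{5.5}$$

*Case 1: $s\ge1$.* Define $q\ge2$ by $1/q=1/2-(s-1)/d$. Then $\|\nabla\theta\|_{L_q}\lesssim1$. Apply (5.4) to $\min\{(\theta-l)_+,1\}$, which vanishes on at least half of $\mathcal X$. For $l\in\mathcal L_v$ this gives

$$\int_{\{l\le\theta<l+1\}}|\nabla\theta|\gtrsim v^{1-1/d}\ge1/n.$$

Points with $|\nabla\theta|\notin[n^{-2},n^2]$ contribute $O(n^{-2})$. So, for one of $O(\log n)$ dyadic numbers $\gamma$, the set

$$S_l=\{l\le\theta<l+1,\ \gamma\le|\nabla\theta|<2\gamma\}$$

has measure at least $p=cv^{1-1/d}/(\gamma\log n)$. Classify the levels by $\gamma$, and put $V=\min(1,\gamma^{-q})$. Markov's inequality gives $Lp\lesssim V$.

If $p\ge v$, then (5.5) gives $vL/p\le2\le2V^{\kappa-1}$. If $p<v$, it gives $Lp\le2v$, and hence $Lp\lesssim v^{1-2/d}V^{2/d}$. Then

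$$\frac{vL}{p}=\frac{v\,Lp}{p^2}\preceq\gamma^2V^{2/d}\le V^{2/d-2/q}=V^{\alpha-1}.$$

Since $\kappa=\alpha$, this proves (a).

Let $\mathcal Q_0$ consist of the cubes $Q$ with $\sup_Q|\nabla P_\delta|\ge\gamma/2$. Equivalence of norms on polynomials and Poincaré's inequality give $\delta\sup_Q|\nabla P_\delta|^q\lesssim\int_Q|\nabla\theta|^q$. Thus $\#\mathcal Q_0\lesssim V/\delta$.

Suppose that $x\in S_l$ lies in a cube outside $\mathcal Q_0$ and that $\varrho_\delta(x)\le1$. Then $|\nabla(\theta-P_\delta)(x)|\ge\gamma/2$, so $\delta^{1/d}\gamma/2\le1$ and the cube is flat. This proves (b).

*Case 2: $s<1$.* Here $P_\delta$ is piecewise constant and every cube is flat, so (b) is trivial. Take $S_l=\{l\le\theta<l+1\}$. It will first be shown that there is a constant $c_0$ with the following property. If $0<p\le c_0v$, and $L$ members of $\mathcal L_v$ have $|S_l|\le2p$, then

$$Lp\lesssim(pv^{1/d-1})^{2s}. \tag{5.6}$$

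Choose a dyadic length $t$ between $C_1pv^{1/d-1}$ and twice that number. Here $C_1$ is large, and $c_0=1/(2C_1)$ ensures $t\le v^{1/d}$. Let $\mu$ be the measure $t^{-d}1\{|x-y|\le2\sqrt d\,t\}\,dx\,dy$ on $\mathcal X^2$.

For one of the $L$ levels put $B=\{\theta\ge l+1\}$ and $m=\mu(B\times B^c)$. Let $f$ be the average of $1_B$ on each dyadic cube of side $t$. Pairs within a cube give $\int|f-1_B|\le2m$. Pairs in adjacent cubes show that the total variation of $f$ is at most $m/t$.

If $m\le|B|/12$, then $|f-1_B|\le1/3$ outside a set of measure $|B|/2$. Since $v/2<|B|\le1/2$, (5.4) gives $m\gtrsim tv^{1-1/d}$. If $m>|B|/12$, the same bound follows from $t\le v^{1/d}$. Thus $m\ge cC_1p$, with $c$ independent of $C_1$.

The pairs with $y\in S_l$ have $\mu$-measure at most $Cp$, with $C$ also independent of $C_1$. For large $C_1$ it follows that

$$\mu\{\theta(x)\ge l+1,\ \theta(y)<l\}\ge p.$$

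A pair $(x,y)$ belongs to at most $|\theta(x)-\theta(y)|^2$ of these sets, as $l$ varies. Summation gives $Lp\le\int|\theta(x)-\theta(y)|^2d\mu\lesssim t^{2s}\|\theta\|_s^2$, which is (5.6).

With $L=1$, (5.6) forces $p^{2s-1}\gtrsim v^{2s-\alpha}$. Since $s>1/2$, every $l\in\mathcal L_v$ has $|S_l|\ge n^{-C}$. Classify the levels by the value $p=c_0v2^{-k}$, $k\ge1$, for which $p<\min(|S_l|,c_0v)\le2p$. There are $O(\log n)$ classes. Put $V=Lp\le1$. Then (a) amounts to $L^2v\preceq V^\kappa$.

For $k=1$, (5.5) gives $L\lesssim1$, so $L^2v\lesssim V\le V^\kappa$. For $k\ge2$, (5.6) and (5.1) give respectively

$$L^2v\lesssim V^{2-1/s}v^{2/d-1},\qquad L^2v\preceq v^\alpha .$$

Take the geometric mean of these bounds, with weight $2s/(2s+d-2)$ on the first. The powers of $v$ cancel, leaving $V^\kappa$. *Q.E.D.*

**Proof of Lemma 5.3.** Part (b) follows from (4.1), Lemma 4.1 and Markov's inequality, since there are $O(\log n)$ volumes. Part (c) follows from Lemma 4.1 and a union bound over polynomially many nonrandom sets.

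In (d), the first claim follows from the tails of $F$, and the second from (5.1) and Markov's inequality. For the third, regard $w_i$ as a function $w(X_i)$. Then $|\{w\le t\}|\le2t$ for $t<1$. Hence $P(\min w_i<n^{-2})\lesssim1/n$ and $\int\min(1/w,n^2)\lesssim\log n$. Markov's inequality applies again.

For (a), condition on the design. Fix $E$, and put $m=\#E$ and $K_E=m\,\mathrm{dist}(\hat F_E,\bar F_E)^2$. Suppose that at some $z$, $\hat F_E(z)=k/m>\bar F_E(z)$ and $m\,\mathrm{hel}(k/m,\bar F_E(z))^2>y$. Then $\hat F_E(z_k)\ge k/m$ at the nonrandom point $z_k$ defined by

$$\bar F_E(z_k)<k/m,\qquad m\,\mathrm{hel}(k/m,\bar F_E(z_k))^2=y.$$

By Theorem 1 of Hoeffding [6], this event has probability at most $\exp\{-m\,\mathrm{KL}(k/m,\bar F_E(z_k))\}$, where KL is the Bernoulli divergence. Since $\mathrm{KL}\ge\mathrm{hel}^2$, the probability is at most $e^{-y}$. Deviations in the other direction are treated in the same way. Thus $P(K_E>y)\le2me^{-y}$, and $\mathrm Ee^{K_E/2}\le3n$.

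A stratification of size $D$ has at most $3D$ strata, and they are conditionally independent. It therefore violates (a) with probability at most $(3n)^{3D}\exp(-\tfrac12D\log^2n)$.

There are at most $(2n+1)^D$ choices of cubes. On each cube, the strata are determined by the signs of at most $5n^2$ affine functions of a bounded number of coefficients, and these have at most $n^C$ sign patterns. So there are at most $n^{CD}$ stratifications of size $D$. Summation over these and over $D$ proves (a). *Q.E.D.*

**Proof of Lemma 5.4.** Put $\lambda=(n\delta)^{-1/2}\le1$. The quantity $n\delta^\alpha\lambda$ is monotone in $\delta$. It equals $n^{1-\alpha}$ at $\delta=1/n$, and is at least $n^{1/4}$ at $\delta=n^{-1/(1+\alpha)}$. Both values are at least $n^{\alpha(1-\alpha)/2}=u^{(\alpha-1)/2}$. Hence $A\le A/\lambda\preceq n\delta^\alpha$.

Use the stratification defined by $\mathcal Q$ and $f=P_\delta/\lambda$, with size $D=\#\mathcal Q+\lceil2A/\lambda\rceil+1$. Then $D\preceq n\delta^\alpha$, and in particular $D\le n$. Give the $l$th stratum the level $a_E=l\lambda$. Property (a) is immediate.

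The function $\mathrm{hel}^2$ is jointly convex, and $\mathrm{hel}(F(z),F(z'))\le|z-z'|$. Consequently

$$\#E\ \mathrm{dist}(\bar F_E,F(\cdot-a_E))^2\le\sum_{i\in E}(\theta_i-a_E)^2\le2\sum_{i\in E}\varrho_\delta(X_i)^2+2\lambda^2\#E .$$

By Lemma 5.3(c), $\lambda^2\sum_E\#E\lesssim\#\mathcal Q$. Property (b) now follows from the triangle inequality, (2.2), and parts (a) and (b) of Lemma 5.3. *Q.E.D.*

## References

1. Adams, R. A. and Fournier, J. J. F., *Sobolev Spaces*, 2nd ed., Academic Press, 2003.
2. Cox, D. R., "Regression models and life-tables," *J. Roy. Statist. Soc. B*, vol. 34, pp. 187–220, 1972.
3. Diggle, P. J., Besag, J., and Gleaves, J. T., "Statistical analysis of spatial point patterns by means of distance methods," *Biometrics*, vol. 32, pp. 659–667, 1976.
4. Donoho, D. L., "One-sided inference about functionals of a density," *Ann. Statist.*, vol. 16, pp. 1390–1420, 1988.
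5. Dupont, T. and Scott, R., "Polynomial approximation of functions in Sobolev spaces," *Math. Comp.*, vol. 34, pp. 441–463, 1980.
6. Hoeffding, W., "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
7. Hougaard, P., "Survival models for heterogeneous populations derived from stable distributions," *Biometrika*, vol. 73, pp. 387–396, 1986.
8. Huang, J. Z., Kooperberg, C., Stone, C. J., and Truong, Y. K., "Functional ANOVA modeling for proportional hazards regression," *Ann. Statist.*, vol. 28, pp. 961–999, 2000.
9. Ishwaran, H., "Uniform rates of estimation in the semiparametric Weibull mixture model," *Ann. Statist.*, vol. 24, pp. 1572–1585, 1996.
10. Klaassen, C. A. J. and Lenstra, A. J., "Zero information in the two-sample mixed proportional hazards model," Working paper, University of Amsterdam, 2000.
11. O'Sullivan, F., "Nonparametric estimation in the Cox proportional hazards model," Tech. Rep. No. 64, Statistics Dept., University of California, Berkeley, 1986.
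12. O'Sullivan, F., "Nonparametric estimation in the Cox model," *Ann. Statist.*, vol. 21, pp. 124–145, 1993.
13. Proschan, F., "Theoretical explanation of observed decreasing failure rate," *Technometrics*, vol. 5, pp. 375–383, 1963.
14. Ridder, G., "The non-parametric identification of generalized accelerated failure-time models," *Rev. Econom. Stud.*, vol. 57, pp. 167–181, 1990.
15. Ridder, G. and Woutersen, T. M., "The singularity of the information matrix of the mixed proportional hazard model," *Econometrica*, vol. 71, pp. 1579–1589, 2003.
16. Tsybakov, A. B., *Introduction to Nonparametric Estimation*, Springer, 2009.
17. Underwood, W. G., Reeve, H. W. J., Feng, O. Y., Lambert, S. A., Mukherjee, B., and Samworth, R. J., "Upgrading survival models with CARE," arXiv:2506.23870, 2025.
18. Wang, L., Brown, L. D., Cai, T. T., and Levine, M., "Effect of mean on variance function estimation in nonparametric regression," *Ann. Statist.*, vol. 36, pp. 646–664, 2008.
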